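# Minimax-Optimal Learning for Online Scheduling with Concurrent Linear-MDP Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a scheduler that faces $N$ concurrent tasks in each of $K$ independent rounds. Every task is an unknown $H$-stage linear Markov decision process with $M$ possible types, $A$ actions and known $d$-dimensional features. Task transitions are independent. Tasks may be paused, interleaved or run in parallel, and they are coupled by arbitrary known constraints and bounded system-level rewards and costs. The joint process can have infinite rank, so linear-MDP guarantees do not apply to it. We determine its minimax regret for the reward-to-cost ratio, measured against the exact optimal scheduler. When expected costs are bounded below by a constant and $K$ exceeds a polynomial threshold, this regret is
$$\Theta\Big(NH\sqrt{MdK\log(2NA)}\Big),$$
with no further logarithmic factors and no dependence on the state space. The upper bound is attained by *Staggered Soft Value Iteration* (SSVI), which reads the steps of each trajectory in different updates and needs no covering argument. The result is statistical: SSVI does not run in polynomial time.

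## 1 Introduction

Jobs on a computing platform overlap in time. A scheduler may suspend one job to advance another, launch several stages together, or abandon a job to meet a common deadline. The right decision for one job then depends on the internal states of all the others.

Huang and Liu (2026) model multi-stage tasks with large state spaces as linear MDPs and maximize cumulative reward divided by cumulative cost. Their algorithm, COLD, has a regret bound of $\tilde{\mathcal O}(\sqrt{Md^3H^4K})$, improving the $K^{3/4}$ tabular rate of Xu et al. (2025). In both papers a task finishes before the next begins, so tasks interact only through the ratio. We ask what learning costs when tasks compete for resources at the same time.

There are two obstacles. The first is *loss of linearity*. Running $N$ tasks in parallel leads to tensor features of dimension $d^N$. Pausing is worse. If one task rests in state $s_1$ while another moves, the joint kernel is $\delta_{s_1}\otimes\mathbb P(\cdot\mid s_2,a)$. These measures are mutually singular for distinct $s_1$, so the joint rank is infinite on an infinite state space, even when $N=2$ and $d=1$.

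The second obstacle is the *absence of a small class to cover*. Joint value functions inherit the arbitrary form of the coupling, and the transition measures of a linear MDP are nonparametric. The uniform concentration argument behind COLD is therefore unavailable.

Our contributions are as follows.

**Algorithm design.** We represent the system as a known procedure that queries unknown linear sources of randomness in an adaptive order. SSVI learns any such procedure with finitely many actions and a bounded payoff. It staggers its use of data so that regression targets are independent of the outcomes at which they are evaluated. A coarse optimistic planner handles the decisions that recent data do not cover.

**Theoretical analysis.** With known features and coupling, independent task transitions, and expected costs bounded below, we prove regret $\mathcal O(NH\sqrt{MdK\log(2NA)})$ plus a term polynomial in $N,H,M,d,\log A$ and $\log K$. The benchmark is the best history-dependent scheduler, and all constraints hold in every round. For $N=1$, the leading term also improves the dimension dependence of COLD from $d^{3/2}$ to $d^{1/2}$.

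**Lower bound.** For $H\ge4$ and $d,A\ge2$, we prove a lower bound for this class of systems that matches the leading term in all six parameters.

## 2 Related work

**Task-level learning.** Linear MDPs admit $\sqrt K$ regret (Jin et al., 2020), with optimal dependence on $d$ and $H$ for large action sets (He et al., 2023). Square-root regret is also attainable with adversarial losses (Levy et al., 2026; Liu et al., 2026). These results require the whole transition kernel to have low rank. Hosseini et al. (2026) observe that known memory can make this rank exponential, in a bandit model where only rewards are unknown. Wan et al. (2024) learn known dynamics driven by unknown finite-valued inputs, with rates governed by an effective dimension of the input law. Our outcomes range over arbitrary spaces, and their laws depend on continuous features.

**System-level scheduling.** Renewal optimization (Neely, 2021) and its MDP extensions (Xu et al., 2025; Huang and Liu, 2026) serve one task at a time. Wei et al. (2018) treat finite MDPs coupled by time-average constraints. Factored-MDP methods compete with the exact joint optimum, but their bounds grow with the sizes of the component state spaces (Osband and Van Roy, 2014; Chen et al., 2021). We know of no earlier bound for preemptible linear-MDP tasks that is polynomial in $N$ and independent of the state space.

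**Techniques we build on.** The soft backup comes from dynamic policy programming (Azar et al., 2012). Its use as mirror descent over a tree of histories appears in Kozuno et al. (2021), and it plays a role similar to the dilated bonuses of Luo et al. (2021). Zanette and Wainwright (2022) and Liu et al. (2023) use fresh data to control dependence, and the latter split trajectories among stages. Determinant doubling is due to Abbasi-Yadkori et al. (2011), and the scalarization of a ratio to Dinkelbach (1967). The leverage identity in Lemma 5 is classical. Our additions are the staggered reading of data and its combination with a held-out planner, which together give the optimal rate.

## 3 Preliminaries

Write $[v]_a^b=\min\{\max\{v,a\},b\}$. All spaces are standard Borel and all maps are measurable.

**Concurrent multi-stage tasks.** Each of $N$ streams supplies one task per round. The types $m_i\in[M]$ and initial states $s_i\in\mathcal S$ are drawn from an unknown joint law, independently across rounds, and are revealed. The *log* of a round consists of this draw and all later decisions and states.

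A *dispatch* selects a nonempty set of unfinished tasks and an action in $[A]$ for each. Every selected task executes its next stage, yields an observed reward and cost, and moves independently to a new state. The other tasks keep their states.

The feasible decisions form a nonempty set that is a known function of the log. It contains dispatches and possibly the decision to end the round. The round also ends when every task has completed $H$ stages. States may record durations and resource use, so the model includes capacities, budgets, precedence constraints and deadlines.

**Assumption 1 (Linear tasks).** *There is a known map $\phi:\mathcal S\times[A]\to\mathbb R^d$ with $\|\phi\|_2\le1$. For each stream $i$, stage $h$ and type $m$, the transition law, reward and cost at $(s,a)$ are*
$$\langle\phi(s,a),\mu_{i,h,m}\rangle,\qquad \langle\phi(s,a),\theta^r_{i,h,m}\rangle\in[0,1],\qquad \langle\phi(s,a),\theta^c_{i,h,m}\rangle\in[0,1].$$
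*The vectors $\theta^r,\theta^c$ and signed measures $\mu$ are unknown. They satisfy $\|\theta^r\|_2,\|\theta^c\|_2\le\sqrt d$, and $\|\int f\,d\mu\|_2\le\sqrt d$ whenever $|f|\le1$.*

Let $R_0,C_0\in[0,1]$ be known functions of the final log, such as a completion bonus and a normalized makespan. The reward and cost of a round are
$$R=\tfrac12\Big(R_0+\tfrac1{NH}\sum\text{stage rewards}\Big),\qquad C=\tfrac12\Big(C_0+\tfrac1{NH}\sum\text{stage costs}\Big).$$

**Assumption 2 (Positive cost).** *For a known $\kappa\ge1$, every feasible scheduler $\pi$ has $\mathbb E_\pi C\ge1/\kappa$.*

Let $\theta^\star=\sup_\pi\mathbb E_\pi R/\mathbb E_\pi C$, over all feasible randomized history-dependent schedulers. As in Huang and Liu (2026), the regret is
$$\mathcal R(K)=K\Big(\theta^\star-\frac{\mathbb E\sum_{k\le K}R_k}{\mathbb E\sum_{k\le K}C_k}\Big).$$
Up to scaling, their model is the case $N=1$, $R_0=C_0=0$, with no early ending.

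**Linear query processes.** We analyze a more general model. A round has $L$ steps. At history $x_t=(a_1,y_1,\dots,a_{t-1},y_{t-1})$, the learner chooses $a_t$ from a known finite nonempty set and observes an outcome $y_t$. The complete history earns a known payoff $g\in[-1,1]$. We call this an *$(L,D,B)$ linear query process* if the following hold.

1. Each pair $(x,a)$ queries a known source $o(x,a)\in[L]$. No history queries a source twice, whatever its outcomes.
2. The outcome has law $\langle\phi(x,a),\mu_{o(x,a)}\rangle$, where $\phi(x,a)\in\mathbb R^D$ is known and $\|\phi\|_2\le1$. The unknown measures satisfy $\|\int f\,d\mu_o\|_2\le3\sqrt D$ whenever $|f|\le1$.
3. A known policy $\pi_1$ satisfies $\prod_t\pi_1(a_t\mid x_t)\ge e^{-B}$ on every complete history, where $B\ge1$.

Write $\mathbb PV(x,a)$ for the mean of $V(x,a,y)$ over the outcome $y$. Backward induction gives optimal values $V^\star,Q^\star$ and an optimal policy $\pi^\star$. Put $\delta(x,a)=V^\star(x)-Q^\star(x,a)\in[0,2]$. A subscript $t$ denotes evaluation at the pair played at step $t$. Every policy satisfies
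$$\Delta(\pi):=V^\star(x_1)-\mathbb E_\pi g=\mathbb E_\pi\sum_t\delta_t.$$

**Proposition 1.** *Under Assumption 1, the learner can simulate a linear query process with*
$$L=3NH+1,\qquad D=Md+1,\qquad B=NH\log(2NA)+\log3.$$
*Its policies are feasible randomized schedulers, and they include all feasible schedulers. There are known $[0,1]$-valued functions $\tilde R,\tilde C$ of its complete history with the same means as $R,C$ under every policy.*

The proof is in Appendix B.

## 4 Algorithm design

We describe SSVI for a linear query process played for $K$ rounds. Set
$$\iota=\log(3KLD),\quad \lambda=2\iota,\quad \beta=3\sqrt{\lambda D}+\sqrt{2(B+\iota)},\quad J=\lceil LD\log_2(1+K)\rceil,$$
$$b=\lceil48JL^4\beta^2\iota\rceil,\qquad n=(J+1)Lb,\qquad u_0=\frac1{8L^2\iota},$$
$$\eta=\min\Big\{\frac1{8L^2},\ \frac n2\sqrt{\frac B{LDK}}\Big\},\qquad \gamma=\frac{\eta u_0}L,\qquad \omega_t=1+\frac{L+1-t}L.$$

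The *coarse planner* takes a list of feature–outcome samples $(\phi_j,y_j)$ for each source $o$ and forms $\Lambda_o=\lambda I+\sum_j\phi_j\phi_j^\top$. It sets $W=g$ on complete histories. Elsewhere, using the samples of $o=o(x,a)$ and writing $\phi=\phi(x,a)$, it sets
$$U(x,a)=\Big[\phi^\top\Lambda_o^{-1}\sum_j\phi_jW(x,a,y_j)+\beta\|\phi\|_{\Lambda_o^{-1}}\Big]_{-1}^1,\qquad W(x)=\max_aU(x,a).\tag{1}$$
A pair is *pruned* if $\tilde\delta(x,a):=W(x)-U(x,a)>\gamma$.

---

**Algorithm 1: SSVI (Staggered Soft Value Iteration)**

Start with $\pi_1$, a planner built from no data, and empty bins $(r,o)$ for $r\in\{0,\dots,J\}$ and $o\in[L]$. Repeat for batches $k=1,2,\dots$ until $K$ rounds have been played.

**Execution.** Play $2n$ rounds with the following policy $\rho_k$. Draw proposals from $\pi_k$ and play them until one is pruned. At that step and all later steps, play a maximizer of $U$ instead.

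The first $n$ rounds are *main rounds*. Assign $b$ of the others to each bin. A round in bin $(r,o)$ stores only the feature and outcome of its query to $o$.

**Staggered soft update.** If $k<L$, set $\pi_{k+1}=\pi_k$. Otherwise, for each $t\in[L]$, read step $t$ of the main rounds of batch $k-t+1$.

For a pair $(x,a)$, let $(\phi_j,y_j)$ range over the samples just read whose source is $o(x,a)$. Let $w$ be the least-norm solution of $\sum_jw_j\phi_j=\phi(x,a)$. Put $u(x,a)=\|w\|_2^2$, or $\infty$ if there is no solution. The pair is *active* if it is not pruned and $u(x,a)\le u_0$.

Set $\hat V=g$ on complete histories. For a history $x$ at step $t$, set
$$\hat Q(x,a)=\begin{cases}\big[\sum_jw_j\hat V(x,a,y_j)\big]_{-\omega_t}^{\omega_t}&\text{if }(x,a)\text{ is active},\\ U(x,a)&\text{otherwise},\end{cases}\tag{2}$$
$$\hat V(x)=\frac1\eta\log\sum_a\pi_k(a\mid x)e^{\eta\hat Q(x,a)}.\tag{3}$$
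If every pair already played in $x$ is active, set
$$\pi_{k+1}(a\mid x)=\pi_k(a\mid x)\,e^{\eta(\hat Q(x,a)-\hat V(x))}.\tag{4}$$
At other histories, leave the policy unchanged.

**Planner update.** Let $\Gamma_o=\lambda I+\sum_j\phi_j\phi_j^\top$, summed over bin $(0,o)$. Rebuild the planner if $\prod_o\det\Gamma_o$ has more than doubled since it was last built. The $r$-th rebuild uses only bins $(r,1),\dots,(r,L)$.

---

Since $\det\Gamma_o\le\lambda^D(1+K)^D$, there are at most $J$ rebuilds. Each value needed during execution is given by a finite recursion. The design has three components.

**Staggering for independence.** Equation (2) appends outcomes observed elsewhere to the history $(x,a)$. This gives an unbiased estimate before clipping, provided the continuation value is independent of those outcomes. Devoting each trajectory to one step would ensure independence but lose a factor $\sqrt L$. SSVI instead uses the steps of a trajectory in successive updates.

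**Soft backups for exploration.** Active pairs receive no bonus. Noise raises the soft value (3) by an amount proportional to its variance. This yields optimism on average over batches at a second-order cost.

**Coarse planning for rare decisions.** The planner values the pairs that recent data miss, and pruning limits the loss after such a pair. Its wide confidence intervals change the leading term only by a constant factor.

## 5 Main results and proof sketch

**Theorem 1.** *Under Assumptions 1 and 2, SSVI with the outer ratio update of Appendix E.2 makes only feasible decisions and satisfies*
$$\mathcal R(K)\le c\,\kappa^4\Big(NH\sqrt{MdK\log(2NA)}+\mathrm{poly}\big(N,H,M,d,\log(2AK)\big)\Big),$$
*where the constant $c$ and the polynomial are absolute.*

**Theorem 2.** *Let $N,M\ge1$, $H\ge4$, $d,A\ge2$ and $K\ge N^2H^2Md\log(2NA)$. For every algorithm there is a system satisfying Assumptions 1 and 2, with $\kappa=1$, on which*
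$$\mathcal R(K)\ge\tfrac1{192}NH\sqrt{MdK\log(2NA)}.$$

For fixed $\kappa$, the bounds match once $K$ exceeds a polynomial threshold. Theorem 2 uses a coupled reward and separate parameters for each stream, so narrower classes may have smaller regret. Theorem 1 follows from a general guarantee.

**Theorem 3.** *In every $(L,D,B)$ linear query process, the payoffs of SSVI satisfy*
$$KV^\star(x_1)-\mathbb E\sum_{k\le K}g_k\le56\sqrt{LDBK}+\mathcal O\big(L^9D^2(D+B)^2\iota^5\big).$$

### 5.1 Proof sketch of Theorem 3

We bound the root estimate $\hat V^k(x_1)$ of update $k$ from both sides. Along the optimal policy, (4) telescopes and gives
$$\sum_k\big(\mathbb E\hat V^k(x_1)-V^\star(x_1)\big)\gtrsim-B/\eta.$$
Along the executed policy, an exponential-moment recursion gives
$$\mathbb E\hat V^k(x_1)-V^\star(x_1)\lesssim-\tfrac12\mathbb E\Delta(\rho_k)+4\eta\,\mathbb Eq_k+2\,\mathbb EG_k.$$
Here $q_k$ measures the regression variances and is of order $LD/n$. The term $G_k$ measures planner errors above the level $\gamma/L$, and its sum is at most $1/\eta+6JL$. Each batch has $2n$ rounds, so the leading regret is of order $nB/\eta+\eta KLD/n$. The choice of $\eta$ balances these terms.

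## 6 Conclusion

Concurrent linear-MDP tasks can be learned at the rate $NH\sqrt{MdK\log(2NA)}$ under any known coupling, although the joint process may have infinite rank. This rate is optimal for the class when costs are bounded below and $K$ is large.

**Limitations.** The additive polynomial has high degree, and we have not optimized the dependence on $\kappa$. Tasks do not carry over between rounds. Evaluating SSVI can take time exponential in $NH$. Planning is PSPACE-hard in closely related known models (Papadimitriou and Tsitsiklis, 1999), so efficient versions will probably need restrictions on the coupling.

## A Roadmap of the proof

Appendix B proves Proposition 1. Appendix C bounds the statistical errors, and Appendix D proves the two bounds on the root estimate. Appendix E derives Theorems 3 and 1. Appendix F proves Theorem 2.

Let $T=\lfloor K/(2n)\rfloor$ and $\zeta=e^{-\iota}$, so that $T\zeta\le1/(3LD)$. The symbol $\mathbb E_\pi$ averages over a fresh trajectory, with the learner's data held fixed. Quantities attached to batch $k$ use the planner in force during that batch.

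Along a run of $\rho_k$, let $\tau$ be the first step with a pruned proposal and $\sigma\le\tau$ the first step with an inactive proposal. Each equals $L+1$ if there is no such step. With $\xi=U-\mathbb PW\in[-2,2]$, define
$$q_k=\mathbb E_{\rho_k}\sum_{t<\tau}\min\{1,u_t\},\qquad G_k=\mathbb E_{\rho_k}\sum_{t\le L}(\xi_t-\gamma/L)_+.$$

For any continuation from a history $x_s$, telescoping gives
$$W(x_s)-\mathbb Eg=\mathbb E\sum_{t\ge s}(\tilde\delta_t+\xi_t),\qquad V^\star(x_s)-\mathbb Eg=\mathbb E\sum_{t\ge s}\delta_t.\tag{5}$$

## B Structural properties of concurrent linear MDPs

*Proof of Proposition 1.* Use one source for the arrival draw and three for each pair $(i,h)$. The first of the three returns the next state. The other two are coins that the learner flips, with means equal to the observed stage reward and stage cost.

All three use the feature $(e_{m_i}\otimes\phi(s,a),0)\in\mathbb R^{Md+1}$. A coin is linear because $\langle\phi,\mu_{i,h,m}(\mathcal S)\rangle=1$. Its two outcomes have coefficient vectors $\theta$ and $\mu_{i,h,m}(\mathcal S)-\theta$, so the integral of any $|f|\le1$ has norm at most $3\sqrt d$ in each type block.

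The arrival source uses the last coordinate vector as its feature. For all other sources, this feature returns a blank symbol. If the round ends early, the unused sources are queried in this way. An outcome of the wrong kind is interpreted as a fixed default value, which defines the process on all histories.

A dispatch is chosen at the first query it causes, and its remaining queries are forced. This reproduces simultaneous independent transitions. Conditions 1 and 2 follow.

For condition 3, give a dispatch of $j$ tasks weight $(2NA)^{-j}$ and give ending weight $1/3$. The total weight is at most $(1+\frac1{2N})^N-1+\frac13<1$. Let $\pi_1$ be proportional to these weights on the feasible set. A round executes at most $NH$ stages, which gives the stated $B$.

Define $\tilde R,\tilde C$ by replacing the stage rewards and costs with their coins. This preserves means. For a fixed instance, the coins are only extra randomization, since their laws are determined by the log. □

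## C Statistical concentration and cumulative estimation error

Generate every action and outcome from its own independent random seed.

### C.1 The coarse planner

Call a pair *bad* for a planner unless $0\le\xi(x,a)\le2\beta\|\phi(x,a)\|_{\Lambda_o^{-1}}$, where $o=o(x,a)$.

**Lemma 1 (Bad pairs are rarely reached).** *There is a random variable $\varepsilon\ge0$ with $T\,\mathbb E\varepsilon\le2JL$ such that, for every planner that is built and every policy $\pi$,*
$$2L\,\mathbb P_\pi(\text{some played pair is bad})\le\varepsilon.$$

*Proof.* Consider rebuild $r\ge1$. Nothing before it depends on the rounds in bins $(r,\cdot)$. Condition on the seeds of all other rounds. This fixes whether and when the rebuild occurs, and all policies played until then. Condition also on the pairs at which the stored queries were made. The stored outcomes are now independent and have their true laws.

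Fix $(x,a)$ with source $o$. No continuation queries $o$ again, so $W(x,a,\cdot)$ does not depend on the stored outcomes of $o$. Condition on the other stored outcomes and put $\vartheta=\int W(x,a,y)\,d\mu_o(y)$.

The regression term in (1) has mean $\mathbb PW(x,a)-\lambda\phi^\top\Lambda_o^{-1}\vartheta$. Its bias is therefore at most $3\sqrt{\lambda D}\,\|\phi\|_{\Lambda_o^{-1}}$. The squares of its weights sum to at most $\|\phi\|^2_{\Lambda_o^{-1}}$. By Hoeffding's inequality, it lies within $\beta\|\phi\|_{\Lambda_o^{-1}}$ of $\mathbb PW(x,a)$, except with probability $2e^{-B}\zeta$. In that case the pair is not bad, since $\mathbb PW\in[-1,1]$. The initial planner has only a bias term and so has no bad pairs.

Let $\varepsilon_r$ be the probability that $\pi_1$ meets a bad pair of planner $r$, with $\varepsilon_r=0$ if that planner is never built. By Fubini's theorem, $\mathbb E\varepsilon_r\le2Le^{-B}\zeta$. Condition 3 gives $\mathbb P_\pi\le e^B\mathbb P_{\pi_1}$ for all $\pi$. Take $\varepsilon=2Le^B\sum_r\varepsilon_r$. Then $T\,\mathbb E\varepsilon\le4JL^2T\zeta\le2JL$. □

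**Lemma 2 (Comparable bins).** *With probability at least $1-2JLD\zeta$, every planner satisfies $\Gamma_o\preceq3\Lambda_o$ for all $o$ at the time it is built.*

*Proof.* We use the following consequence of Lieb's theorem (Tropp, 2011). For a fixed symmetric matrix $Z$ and a bounded random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}e^{Z+Y}\le\operatorname{tr}e^{Z+\log\mathbb Ee^Y}.$$

Let $S$ be the running sum of the matrices $X_j=\phi_j\phi_j^\top$ in a bin, and let $\bar S$ be the sum of their conditional means. Since $0\preceq X_j\preceq I$, we have $\log\mathbb Ee^{\pm X_j}\preceq(e^{\pm1}-1)\mathbb EX_j$ conditionally on the past. Hence $\operatorname{tr}\exp(\pm S-(e^{\pm1}-1)\bar S)$ is a supermartingale starting at $D$.

By Ville's inequality, each of the bounds
$$S\preceq(e-1)\bar S+\iota I,\qquad (e-1)\bar S\preceq e(S+\iota I)$$
holds at all times with probability at least $1-D\zeta$. Apply the first to bins $(0,o)$ and the second to bins $(r,o)$ with $r\ge1$. At the end of a batch, bins with the same $o$ have the same $\bar S$. Thus
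$$S_{0,o}+2\iota I\preceq eS_{r,o}+(e+3)\iota I\preceq3(S_{r,o}+2\iota I).$$
A union bound over the $(J+1)L$ bins completes the proof. For the initial planner, $\Gamma_o=\Lambda_o$. □

**Lemma 3 (Cumulative planner error).** $\sum_{k\le T}\mathbb EG_k\le1/\eta+6JL$.

*Proof.* Let $f_o(\phi)=\min\{2,L\beta^2\|\phi\|^2_{\Lambda_o^{-1}}/\gamma\}$. The inequality $(\xi-s)_+\le\xi^2/(4s)$ and Lemma 1 give
$$G_k\le\varepsilon+\mathbb E_{\rho_k}\sum_tf_{o_t}(\phi_t).$$
The last term is the conditional mean of $Y_k=b^{-1}\sum_o\sum_jf_o(\phi_j)$, where $j$ ranges over the samples added to bin $(0,o)$ in batch $k$. Always $Y_k\le2L$.

Suppose the event of Lemma 2 holds and batch $k$ causes no rebuild. Let $\Gamma_o^-,\Gamma_o^+$ be the matrices before and after this batch. Each determinant has at most doubled since the planner was built, and the matrices are increasing. Therefore $\Gamma_o^+\preceq6\Lambda_o$, and
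$$\sum_j\|\phi_j\|^2_{\Lambda_o^{-1}}\le6\operatorname{tr}\big((\Gamma_o^+)^{-1}(\Gamma_o^+-\Gamma_o^-)\big)\le6\log\frac{\det\Gamma_o^+}{\det\Gamma_o^-}.$$
These logarithms sum to at most $J$ over all sources and batches. Such batches thus contribute at most $6JL\beta^2/(b\gamma)\le1/\eta$ to $\sum_kY_k$.

Batches that cause a rebuild contribute at most $2JL$. Failure of Lemma 2 contributes at most $2LT\cdot2JLD\zeta\le2JL$ in expectation. Finally, $T\,\mathbb E\varepsilon\le2JL$. □

### C.2 The staggered regression

Fix $k\ge L$. Let $\mathcal G_k$ be generated by $\pi_k$, the current planner, and the pairs at which the samples of update $k$ were drawn. The weights and the active set are $\mathcal G_k$-measurable.

Give step $t$ of a main round in batch $k'$ the index $k'+t-1$. By induction, $\pi_k$ and the planner depend only on main-round seeds of index below $k$ and on seeds of binned rounds in earlier batches. The sampled pairs depend additionally on action seeds of index $k$. None of these quantities depends on an outcome seed of index $k$. Hence, given $\mathcal G_k$, the outcomes read in update $k$ are independent and have their true laws.

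**Lemma 4 (One-step estimation error).** *For every active pair $(x,a)$,*
$$\mathbb E[\hat Q(x,a)-\mathbb P\hat V(x,a)\mid\mathcal G_k]\ge-\zeta.$$
*Moreover, with $\Psi(x)=\mathbb E[e^{\eta(\hat V(x)-V^\star(x))}\mid\mathcal G_k]$,*
$$\mathbb E[e^{\eta(\hat Q(x,a)-V^\star(x))}\mid\mathcal G_k]\le e^{-\eta\delta(x,a)+2\eta^2u(x,a)}\,\mathbb P\Psi(x,a)+\eta\zeta.$$

*Proof.* Let the pair be at step $t$, and put $Z=\sum_jw_j\hat V(x,a,y_j)$. The function $\hat V(x,a,\cdot)$ is bounded by $\omega_{t+1}\le2$ and uses only outcomes of other sources. Condition on those outcomes as well. Since $\sum_jw_j\phi_j=\phi(x,a)$, the variable $X=Z-\mathbb P\hat V(x,a)$ has mean zero. Hoeffding's lemma gives $\mathbb Ee^{sX}\le e^{2s^2u}$ for all real $s$.

Because $\omega_t-\omega_{t+1}=1/L$, we have $|\hat Q-Z|\le(|X|-1/L)_+$. Taking $s=2L\iota$,
$$\mathbb E|\hat Q-Z|\le\frac2s\,e^{2s^2u_0-s/L}\le\zeta.$$
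This proves the first claim.

Clipping increases $Z$ only when $\hat Q=-\omega_t\le V^\star(x)$. Consequently,
$$e^{\eta(\hat Q-V^\star(x))}\le e^{\eta(Z-V^\star(x))}+\eta|\hat Q-Z|.$$
Write $Z-V^\star(x)=X+\mathbb P(\hat V-V^\star)(x,a)-\delta(x,a)$. Apply the moment bound to $X$ and Jensen's inequality to $\mathbb P$, then remove the extra conditioning. □

**Lemma 5 (Cumulative variance).** *If $T\ge L$, then $\sum_{k=L}^T\mathbb Eq_k\le8TLD/n+JL^2$.*

*Proof.* **Leverage identity.** Take vectors $\psi_1,\dots,\psi_p\in\mathbb R^D$. Let $v_j$ be the least squared norm of coefficients expressing $\psi_j$ through the others. Put $f(v)=v/(1+v)$ and $f(\infty)=1$. Let $\Pi$ be the orthogonal projection onto $\{c:\sum_jc_j\psi_j=0\}$. Then $\Pi_{jj}$ is the largest value of $c_j^2$ on the unit ball of this space, which equals $1/(1+v_j)$. Since $\operatorname{tr}\Pi\ge p-D$,
$$\sum_jf(v_j)\le D.\tag{6}$$

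**Thinning.** Fix $k$, put $k_0=k-L+1$, and condition on everything before batch $k_0$. Let $E_k$ be the event that one planner is used throughout batches $k_0,\dots,k$. Let $\nu_{k'}$ be the law of a round of batch $k'$, recorded up to and including its first pruned proposal.

An update changes each log action probability by at most $4\eta$, and $4\eta L^2\le\frac12$. So, while the planner is unchanged, $d\nu_{k'}/d\nu_{k_0}\in[\frac12,2]$ for $k_0\le k'\le k$.

For the analysis only, retain each main round of batch $k'$ with probability $\frac12\,d\nu_{k_0}/d\nu_{k'}$. Given the past, each result is discarded with probability $\frac12$ and otherwise has law $\nu_{k_0}$. After a rebuild, substitute independent artificial results with this same law. All $nL$ results are then i.i.d.

**Leave-one-out bound.** Fix a source $o$. Let $\psi_{t,j}$ be the step-$t$ feature of result $j$ in batch $k-t+1$, provided the result is retained, $t<\tau$, and the source is $o$. Otherwise set $\psi_{t,j}=0$. These vectors are independent, and identically distributed for fixed $t$.

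Let $\tilde u_o(\psi)$ be the least squared coefficient norm expressing $\psi$ through these vectors. Removing a vector can only increase it. For an independent copy $\psi'_t$ of $\psi_{t,1}$, inequality (6) therefore gives
$$n\sum_t\mathbb Ef(\tilde u_o(\psi_t'))\le D.$$
Sum over $o$ and account for the retention probability:
$$\mathbb E\,\mathbb E_{\nu_{k_0}}\sum_{t<\tau}f(\tilde u_{o_t}(\phi_t))\le2LD/n.$$

On $E_k$ we have $u\le\tilde u$ and $\nu_k\le2\nu_{k_0}$. Also $\min\{1,u\}\le2f(u)$. Thus $\mathbb E[q_k\mathbf 1_{E_k}]\le8LD/n$. The event $E_k$ fails for at most $JL$ values of $k$, and $q_k\le L$ always. □

## D Structural control of the soft value

Define the potential $\Phi_k=\mathbb E_{\pi^\star}\sum_t\log(1/\pi_k(a_t\mid x_t))\ge0$. Since $\pi_L=\pi_1$, we have $\Phi_L\le B$.

**Lemma 6 (Average optimism).** *For $k\ge L$,*
$$\mathbb E\hat V^k(x_1)-V^\star(x_1)\ge\frac1\eta\,\mathbb E[\Phi_{k+1}-\Phi_k]-L\zeta-\mathbb E\varepsilon.$$

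*Proof.* Run $\pi^\star$, and let $\sigma$ be its first inactive step. Telescoping gives
$$\hat V(x_1)-V^\star(x_1)=\mathbb E_{\pi^\star}\Big[\sum_{t\le\sigma\wedge L}(\hat V(x_t)-\hat Q_t)+\sum_{t<\sigma}(\hat Q-\mathbb P\hat V)_t+\mathbf 1_{\{\sigma\le L\}}(U-Q^\star)_\sigma\Big].$$
By (4), and because the policy is unchanged after step $\sigma$, the first term equals $(\Phi_{k+1}-\Phi_k)/\eta$. The second has mean at least $-L\zeta$, by Lemma 4 and Fubini's theorem.

By (5), $(U-Q^\star)_\sigma$ is at least the conditional mean of $\sum_{t\ge\sigma}\xi_t$ under $\pi^\star$. This sum is at least $-2L$, and it is nonnegative unless a bad pair occurs. Lemma 1 bounds the third term below by $-\varepsilon$. □

**Lemma 7 (The soft value reflects the executed loss).** *For $k\ge L$,*
$$\mathbb E\hat V^k(x_1)-V^\star(x_1)\le\mathbb E\big[-\tfrac12\Delta(\rho_k)+4\eta q_k+2G_k\big]+2L\zeta.$$

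*Proof.* By (3),
$$\Psi(x)=\sum_a\pi_k(a\mid x)\,\mathbb E[e^{\eta(\hat Q(x,a)-V^\star(x))}\mid\mathcal G_k],$$
and $\Psi=1$ on complete histories. The policy $\rho_k$ plays the proposals of $\pi_k$ before step $\sigma$. Let $a'$ be its proposal at step $\sigma$. Apply Lemma 4 repeatedly, using $e^{2\eta^2Lu_0}\le2$ for the additive errors:
$$\Psi(x_1)\le\mathbb E_{\rho_k}\exp\Big(\eta\Big[\sum_{t<\sigma}(2\eta u_t-\delta_t)+\mathbf 1_{\{\sigma\le L\}}\big(U(x_\sigma,a')-V^\star(x_\sigma)\big)\Big]\Big)+2L\eta\zeta.\tag{7}$$

On $\{\sigma\le L\}$, identity (5) shows that $U(x_\sigma,a')-V^\star(x_\sigma)$ is the conditional mean, over the rest of the run of $\rho_k$, of
$$Y-\sum_{t\ge\sigma}\delta_t,\qquad Y:=\sum_{t\ge\sigma}(\xi_t+\tilde\delta_t)-\tilde\delta(x_\sigma,a').$$
Put $\Xi=\sum_{t\le L}(\xi_t-\gamma/L)_+$, so that $\sum_{t\ge\sigma}\xi_t\le\Xi+\gamma$. There are two cases.

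*Case 1: $\sigma=\tau$.* The remaining actions maximize $U$, so $\tilde\delta_t=0$ for $t\ge\sigma$. Also $\tilde\delta(x_\sigma,a')>\gamma$. Hence $Y\le\Xi$.

*Case 2: $\sigma<\tau$.* The proposal $a'$ is played and $u_\sigma>u_0$. Every played pair has $\tilde\delta_t\le\gamma$. Hence $Y\le\Xi+L\gamma\le\Xi+\eta\min\{1,u_\sigma\}$.

Let $X=2\eta\sum_{t<\tau}\min\{1,u_t\}+\Xi$ and $\ell=\sum_{t\le L}\delta_t$. Jensen's inequality in (7) now gives
$$\Psi(x_1)\le\mathbb E_{\rho_k}e^{\eta(X-\ell)}+2L\eta\zeta.$$
Since $X\le3L$ and $\ell\le2L$, both $\eta X$ and $\eta\ell$ lie in $[0,1]$. Therefore $e^{\eta(X-\ell)}\le1+2\eta X-\eta\ell/2$. On the other hand,
$$\Psi(x_1)\ge1+\eta\,\mathbb E[\hat V(x_1)-V^\star(x_1)\mid\mathcal G_k].$$
Combine these bounds with $\mathbb E_{\rho_k}X=2\eta q_k+G_k$ and $\mathbb E_{\rho_k}\ell=\Delta(\rho_k)$. □

## E Final synthesis

### E.1 Proof of Theorem 3

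The first $L-1$ batches and the incomplete batch cost at most $4nL$, so we may assume $T\ge L$. Sum Lemmas 6 and 7, then apply Lemmas 1, 3 and 5:
$$\begin{aligned}\frac12\sum_{k=L}^T\mathbb E\Delta(\rho_k)&\le\frac B\eta+4\eta\Big(\frac{8TLD}n+JL^2\Big)+2\Big(\frac1\eta+6JL\Big)+3LT\zeta+2JL\\&\le\frac{3B}\eta+\frac{32\eta TLD}n+16JL.\end{aligned}$$
Each batch has $2n$ rounds and $T\le K/(2n)$. The regret is therefore at most
$$\frac{12nB}\eta+\frac{64\eta KLD}n+68nJL\le56\sqrt{LDBK}+96nL^2B+68nJL.$$
Finally, $J=\mathcal O(LD\iota)$ and $\beta^2=\mathcal O((D+B)\iota)$, so $n=\mathcal O(L^7D^2(D+B)\iota^4)$. This gives the stated additive term. □

### E.2 Proof of Theorem 1

Use the process of Proposition 1. For $z\in[0,1]$, let
$$g_z=\tilde R/\kappa-z\tilde C\in[-1,1],\qquad F(z)=\max_\pi\mathbb E_\pi g_z,\qquad z^\star=\theta^\star/\kappa\in[0,1].$$
Then $F(z^\star)=0$, and all difference quotients of $F$ lie in $[-1,-1/\kappa]$. Hence
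$$|z+F(z)-z^\star|\le(1-1/\kappa)|z-z^\star|.\tag{8}$$

**Outer ratio update.** Put $p=1+1/(2\kappa)$ and $z_0=0$. In epoch $j=0,1,\dots$, run a fresh copy of SSVI for $n_j=\lceil p^j\rceil$ rounds with payoff $g_{z_j}$. Let $\bar g_j$ be its average realized payoff, and set $z_{j+1}=[z_j+\bar g_j]_0^1$. Stop after $K$ rounds in total.

Every epoch that starts has $n_j\le2K$. By Theorem 3, its regret is at most $\alpha\sqrt{n_j}+\alpha'$, where $\alpha=56\sqrt{LDB}$ and $\alpha'$ is polynomial in $L,D,B,\log(2K)$. Put $s_j=2\alpha p^{-j/2}+\alpha'p^{-j}$.

The difference $F(z_j)-\bar g_j$ is an average of nonnegative policy gaps plus a martingale average with second moment at most $1/n_j$. Thus $\mathbb E|F(z_j)-\bar g_j|\le s_j$. By (8), the errors $e_j=\mathbb E|z_j-z^\star|$ satisfy
$$e_{j+1}\le(1-1/\kappa)e_j+s_j.$$
Since $e_0\le1$ and $s_{j+1}\ge(1-\frac1{2\kappa})s_j$, induction gives $e_j\le2\kappa s_j$.

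For every policy and every $z$,
$$0\le-\mathbb E_\pi g_{z^\star}\le F(z)-\mathbb E_\pi g_z+2|z-z^\star|.$$
Epoch $j$, even if cut short, therefore contributes at most $5\kappa n_js_j\le10\kappa(2\alpha p^{j/2}+\alpha')$ to the expected total of $-g_{z^\star}$. There are $\mathcal O(\kappa\log(2K))$ epochs, and $\sum_jp^{j/2}=\mathcal O(\kappa\sqrt K)$. The expected total is thus
$$\mathcal O\big(\kappa^2(\alpha\sqrt K+\alpha'\log(2K))\big).$$

The expected total cost is at least $K/\kappa$, so $\mathcal R(K)$ is at most $\kappa^2$ times this quantity. Proposition 1 gives $\sqrt{LDB}\le5NH\sqrt{Md\log(2NA)}$, which completes the proof. □

## F Construction for the lower bound

*Proof of Theorem 2.* Put $H_0=\lfloor H/2\rfloor$ and $d_0=\lfloor d/2\rfloor$. An *opening* executes the first $H_0$ stages of all tasks, one stage at a time, with any interleaving and any actions. Let $\mathcal E$ be the set of openings and $B_0=\log|\mathcal E|$. Since $(N!\,A^N)^{H_0}\le|\mathcal E|\le(NA)^{NH}$ and $N!\ge N^{N/2}$,
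$$\max\{\log4,\ \tfrac16NH\log(2NA)\}\le B_0\le NH\log(2NA).$$

A *context* is a tuple $c=(i,h,m,l)$ with $i\in[N]$, $H_0<h\le H$, $m\in[M]$ and $l\in[d_0]$. Their number $J_0$ lies between $NHMd/6$ and $NHMd$. Each context has a hidden opening $e(c)\in\mathcal E$.

Set $\epsilon=\sqrt{J_0B_0/(4K)}\le\frac12$. Let $P_e$ be the law of independent signs $(z_{e'})_{e'\in\mathcal E}$ in which $z_e$ has mean $\epsilon$ and the others have mean zero.

**Tasks.** A state is a pair $(l,\text{tag})$. Its feature is coordinate vector $d_0+l$ under action 1, and coordinate vector $l$ under every other action. Under action 1 at stage $h>H_0$, a type-$m$ task of stream $i$ moves to $(l,z)$ with $z\sim P_{e(i,h,m,l)}$. Every other transition leads to $(l,\text{blank})$. Stage rewards are 0 and stage costs are 1. Each used coordinate of $\mu$ is a probability measure, so Assumption 1 holds.

**Coupling.** Each round draws a uniform context $c=(i,h,m,l)$. All tasks have type $m$ and initial state $(l,c)$. The scheduler first performs an opening $e$ of its choice. Feasibility then forces the remaining stages in a fixed order, with action 1 at stage $h$ of task $i$ and action 2 elsewhere.

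Exactly one sign vector $z$ appears. Set $R_0=(1+z_e)/2$ and $C_0=1$. Then $C=1$, and every round with $e\ne e(c)$ loses $\epsilon/4$ in expected reward.

**Information.** Draw the openings $e(c)$ independently and uniformly. Fix $c$ and condition on all other hidden openings. The learner's past data are a function of its own randomness and of fewer than $K$ pairs (context, sign vector), which are i.i.d. given $e(c)$.

Only pairs with context $c$ depend on $e(c)$. The relative entropy of $P_e$ with respect to uniform signs is at most $\epsilon^2$. The mutual information between $e(c)$ and the data is therefore at most $K\epsilon^2/J_0=B_0/4$.

Transitions during an opening reveal nothing. By Fano's inequality, a round with context $c$ uses the opening $e(c)$ with probability at most $(B_0/4+\log2)/B_0\le\frac34$. The average regret over instances is thus at least
$$\frac{K\epsilon}{16}=\frac{\sqrt{J_0B_0K}}{32}\ge\frac1{192}NH\sqrt{MdK\log(2NA)},$$
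and some instance attains this bound. □
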